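# A note on uniform convergence rates for series estimators: exact rates under heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the exact order of the uniform error of a least-squares series estimator and of its derivatives. The data are i.i.d., and the series is arbitrary apart from a polynomial growth and covering condition. The errors have a bounded conditional moment of some order above two and, for the lower bound, a conditional variance bounded away from zero. The uniform error then has the order of a sum of three terms: the conditional bias, the error that normal disturbances would produce, and the effect of the single most influential observation. No logarithmic factor separates the upper and lower bounds. For regression splines, it follows that the fourth moment in de Jong (2002) cannot be replaced by any lower moment under his growth condition. For power series, with a density bounded away from zero on a cube, any moment above the second gives his rate without the logarithm, and with one regressor a bounded variance gives his rate.

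JEL classification codes: C14; C21.

Keywords and phrases: series estimation, uniform convergence rate, heavy tails, lower bounds.

## 1 Introduction

De Jong (2002) lowered the stochastic term in the uniform rate of Newey (1997) from $\zeta_d(K/n)^{1/2}$ to $\zeta_d(\log n/n)^{1/2}$. Here $K$ is the number of series terms, and $\zeta_d$ bounds the norm of the vector of terms and of its derivatives up to order $d$. The price was a bounded conditional fourth moment, whose necessity he left open. Belloni et al. (2015) and Chen and Christensen (2015) obtain the term $\zeta_0(\log n/n)^{1/2}$ from $\nu>2$ moments when $\zeta_0^{2\nu/(\nu-2)}\log n=O(n)$, and they deduce the optimal rate of Stone (1982) for splines and wavelets. Cattaneo et al. (2020) treat partitioning estimators. The recent bounds of Maran and Szepesvári (2026) and Peng (2026) assume sub-Gaussian errors. All these moment conditions are sufficient conditions, and they do not identify the rate when they fail.

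This note gives matching upper and lower bounds. They hold for i.i.d. data, for every series satisfying a polynomial growth and covering condition, and for every error distribution with a bounded conditional moment above the second and a conditional variance bounded away from zero. Heavy tails turn out to matter only through the largest contribution of one observation. The novelty lies in the stochastic term; I have no new bound for the bias. Errors with only two moments are treated for power series alone.

The proof combines a count of large summands, in the manner of Fuk and Nagaev (1971), with the smooth-maximum comparison of Chernozhukov et al. (2013). The comparison is carried out by a randomized Lindeberg replacement, an idea due to Deng and Zhang (2020). Han and Wellner (2019) found a related competition between a Gaussian rate and a heavy-tail rate for $L_2$ loss.

## 2 Definitions and main results

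Let $(y_i,x_i)$, $i=1,\dots,n$, be i.i.d., with $x_i\in\mathcal X\subset\mathbb R^r$. Put $g_0(x)=E(y|x)$ and $\varepsilon_i=y_i-g_0(x_i)$. The distribution may depend on $n$, provided that the constants in the assumptions do not. The letters $c,C$ denote positive constants that are free of $n$.

Let $p(x)$ be the vector of $K=K(n)$ approximating functions. The estimator depends only on their span, so I normalize $Ep(x_i)p(x_i)'=I$. For a fixed integer $d\ge0$, put
$$|g|_d=\max_{|\lambda|\le d}\sup_{x\in\mathcal X}|\partial^\lambda g(x)|,\qquad \zeta_d=\max_{|\lambda|\le d}\sup_{x\in\mathcal X}\|\partial^\lambda p(x)\| .$$
Both $\zeta_d$ and $|g_0|_d$ are assumed finite. Note that $K\le\zeta_0^2\le\zeta_d^2$.

Let $\mathcal A$ be the closure of $\{\partial^\lambda p(x):|\lambda|\le d,\ x\in\mathcal X\}$, so that $|p'\theta|_d=\max_{a\in\mathcal A}|a'\theta|$. Let $N$ be the least number of balls of radius $\zeta_dK^{-1/2}$, centered in $\mathcal A$, that cover $\mathcal A$.

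With $P=[p(x_1),\dots,p(x_n)]'$ and $h_i(x)=p(x)'(P'P)^{-1}p(x_i)$, the series estimator and its conditional mean are
$$\hat g=\sum_{i=1}^n y_ih_i,\qquad \bar g=\sum_{i=1}^n g_0(x_i)h_i .$$
The inverse exists with probability tending to one in every result below. The three terms of the rate are built from
$$B_n=|\bar g-g_0|_d,\qquad \omega_d=E|p'Z|_d,\qquad M_n=\max_{i\le n}|\varepsilon_i|\,|h_i|_d, \tag{1}$$
where $Z\sim N(0,I_K)$. Considering one longest vector of $\mathcal A$, and then the $N$ centers, gives
$$(2/\pi)^{1/2}\zeta_d\le\omega_d\le\zeta_d\big(1+(2\log 2N)^{1/2}\big). \tag{2}$$

For nonnegative random sequences, $U_n=O_P(V_n)$ means that $\limsup_nP(U_n>tV_n)\to0$ as $t\to\infty$. I write $U_n\asymp_PV_n$, and call the rate *exact*, if also $V_n=O_P(U_n)$.

**Assumption 1** *$E(|\varepsilon_i|^m|x_i)\le C$ almost surely, for some $m>2$.*

**Assumption 2** *$K\to\infty$, $\zeta_0^2/n\to0$, and $N+K\le(n/\zeta_0^2)^A$ for some constant $A$ and all large $n$.*

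**Assumption 3** *For some $\alpha$ and some vectors $\beta=\beta_K$, $|g_0-p'\beta|_d=O(K^{-\alpha})$.*

**Assumption 4** *For some $\nu>2$, almost surely: (i) $P(|\varepsilon_i|>t|x_i)\le Ct^{-\nu}$ for all $t>0$; (ii) $P(|\varepsilon_i|>t|x_i)\ge ct^{-\nu}$ for all $t\ge1$.*

If $\mathcal X$ is compact and convex, then $N\le C\zeta_{d+1}^r$. With $K\to\infty$, Assumption 2 then holds in each of two cases.

- $K\zeta_0^2=O(n)$, and $\zeta_{d+1}$ is bounded by a power of $K$. This is de Jong's setting, as he interprets his growth condition.
- $\zeta_0^2\le n^{1-c}$, and $\zeta_{d+1}$ is bounded by a power of $n$. The first inequality follows from the restriction of Belloni et al. and of Chen and Christensen quoted above.

De Jong's formal conditions also admit series for which $\zeta_{d+1}$ outgrows every power of $K$ while $\zeta_0^2=n^{1-o(1)}$. Such series need not be covered here.

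Assumption 4(i) implies Assumption 1, and it follows from a bounded conditional $\nu$th moment. Student errors with $\nu$ degrees of freedom satisfy both parts of Assumption 4. When that assumption is used, put $H_n=(\sum_i|h_i|_d^\nu)^{1/\nu}$.

The main result is as follows.

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(a) We have*
$$|\hat g-g_0|_d=O_P\big(B_n+\omega_dn^{-1/2}+M_n\big). \tag{3}$$
*If $\mathrm{Var}(y|x)$ is bounded away from zero, this rate is exact.*

*(b) Under Assumption 4(i), (3) holds with $H_n$ in place of $M_n$. That rate is exact if Assumption 4(ii) also holds.*

*(c) Under Assumptions 3 and 4(i),*
$$|\hat g-g_0|_d=O_P\Big(\zeta_dK^{-\alpha}+\omega_dn^{-1/2}+\zeta_d\,(K\zeta_0^{\nu-2})^{1/\nu}\,n^{1/\nu-1}\Big). \tag{4}$$

By (2) and Assumption 2, $\omega_d\le C\zeta_d(\log n)^{1/2}$. For $\nu=4$ the last term of (4) equals $\zeta_dn^{-1/2}(K\zeta_0^2/n)^{1/4}$, which is negligible under de Jong's condition $K\zeta_0^2/n\to0$. So (4) implies the rate in his Theorem 1.

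For general $\nu$, (4) gives his rate whenever
$$K\zeta_0^{\nu-2}=O\big(n^{\nu/2-1}(\log n)^{\nu/2}\big).$$
This is weaker than the restriction of Chen and Christensen by the factor $(\zeta_0^2/K)(\log n)^{\nu-1}$. Their result, on the other hand, allows dependent data and an unconditional $\nu$th moment.

The usual truncation argument multiplies $M_n$ by $\log N$. Removing that factor for an arbitrary series is what makes (3) exact.

Under de Jong's condition $K\zeta_d^2=O(n)$, the exact rate can be written in terms of population quantities. Define
$$\tilde\beta=Ep(x_i)g_0(x_i),\qquad \tilde g=p'\tilde\beta,\qquad \kappa_{d,\nu}=\big(E\,|p(\cdot)'p(x_i)|_d^{\nu}\big)^{1/\nu}.$$

**Theorem 2** *If Assumptions 2 and 4 hold and $K\zeta_d^2=O(n)$, then*
$$|\hat g-g_0|_d\asymp_P|\tilde g-g_0|_d+\omega_dn^{-1/2}+\kappa_{d,\nu}\,n^{1/\nu-1}. \tag{5}$$
*The upper bound does not need Assumption 4(ii).*

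In this setting, therefore, the bound $O_P(|\tilde g-g_0|_d+\zeta_d(\log n/n)^{1/2})$ is valid for every $g_0$ if and only if
$$\kappa_{d,\nu}=O\big(\zeta_d\,n^{1/2-1/\nu}(\log n)^{1/2}\big).$$
Under Assumption 3, the first term of (5) differs by $O(K^{-\alpha})$ from the term $|(\tilde\beta-\beta)'p|_d$ in de Jong's Theorem 2. Whenever that term dominates $K^{-\alpha}$, it is a real part of the error.

## 3 Power series

For power series the heavy-tail term adds nothing to the usual bound on the pointwise standard deviation, even where the last term of (4) is large. The design condition is the one used by Newey and de Jong.

**Assumption 5** *$\mathcal X=[-1,1]^r$, and $x_i$ has a density that is bounded away from zero on $\mathcal X$.*

Let $\mathcal P_J$ be the space of polynomials of degree less than $J$ in each variable.

**Theorem 3** *Let Assumption 5 hold, let the elements of $p$ belong to $\mathcal P_J$, and let $J\to\infty$ with $J^{2r}\log J/n\to0$.*

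*(a) Under Assumption 1,*
$$|\hat g-g_0|_d=O_P\big(B_n+J^{r+2d}n^{-1/2}\big). \tag{6}$$

*(b) If only $\mathrm{Var}(y|x)$ is bounded,*
$$|\hat g-g_0|_d=O_P\big(B_n+J^{r+2d}(\log J)^{r/2}n^{-1/2}\big). \tag{7}$$

*In both cases $B_n=O_P(J^{r+2d}K^{-\alpha})$ under Assumption 3.*

*(c) Suppose that $p$ spans $\mathcal P_J$ and that the density is also bounded above. Then the rate in (a) is exact if $\mathrm{Var}(y|x)$ is bounded away from zero. Moreover, there are error distributions, depending on $n$ and with conditional variance one, such that for all large $n$*
$$P\big(|\hat g-\bar g|_0\ge cJ^r(\log J)^{r/2}n^{-1/2}\big)\ge 1/2 .$$

If the monomials are ordered by total degree, one can take $J\le CK^{1/r}$. Part (a) then improves de Jong's Theorem 3 in three ways:

- any moment above the second replaces the fourth;
- the logarithm disappears;
- $K^2\log K/n\to0$ replaces $K^3/n\to0$.

For $r=1$, part (b) gives his rate with no moment condition beyond Newey's. For $r\ge2$ and $K$ of the order of a power of $n$, part (c) shows that this cannot be achieved uniformly over error distributions with bounded variance.

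As an example, take $r=1$, $d=0$, $\alpha=2$ and three moments, so that de Jong's theorem does not apply. With the bias bound $K^{-1}$, Newey's best rate is $n^{-1/5}$, and the restriction $K^6\log n=O(n)$ of Chen and Christensen permits $(\log n/n)^{1/6}$. Equation (6) gives $n^{-1/4}$.

## 4 Regression splines

For splines, a single observation can determine the rate.

**Assumption 6** *$p$ spans the tensor-product splines of a fixed degree $q\ge d+1$, with simple knots that divide each axis into $J$ equal intervals.*

Here $K$ is of order $J^r$.

**Theorem 4** *Let Assumptions 4(i), 5 and 6 hold, with $J\to\infty$ and $K\le n^{1-c}$ for some $c>0$. Then*
$$|\hat g-g_0|_d=O_P\big(B_n+J^d(K\log K/n)^{1/2}+J^dKn^{1/\nu-1}\big). \tag{8}$$
*If Assumption 4(ii) also holds, this rate is exact.*

It follows that de Jong's Theorem 1 becomes false if the fourth moment is replaced by a moment of any order $m<4$. To see this, take $d=0$, $g_0=0$ and a uniform design, so that $\alpha$ can be arbitrarily large. Take Student errors with $\max(m,2)<\nu<4$, and $K$ of order $n^a$ with $1-2/\nu<a<1/2$. His other assumptions hold, but the last term of (8) exceeds $(K\log n/n)^{1/2}$ by a power of $n$.

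Now suppose also that the density is bounded above and that $g_0$ has bounded continuous derivatives up to order $s$, where $d<s\le q+1$. Some spline approximates $g_0$ to order $J^{-s}$ in $|\cdot|_0$ and to order $J^{d-s}$ in $|\cdot|_d$ (Schumaker, 2007). The sample least-squares projection is bounded in $|\cdot|_0$ with probability tending to one (Huang, 2003), and $|u|_d\le CJ^d|u|_0$ for every spline $u$. Hence $B_n=O_P(J^{d-s})$.

Choose $J$ of the order of the smaller of $(n/\log n)^{1/(2s+r)}$ and $n^{(1-1/\nu)/(s+r)}$. Then (8) gives the rate
$$(\log n/n)^{(s-d)/(2s+r)}+n^{-(1-1/\nu)(s-d)/(s+r)}. \tag{9}$$
This is Stone's rate precisely when $\nu\ge2+r/s$. If Assumption 4(ii) holds and the $|\cdot|_d$-distance from $g_0$ to the spline space is at least $cJ^{d-s}$, no choice of $J$ allowed in Theorem 4 improves on (9).

## 5 Mathematical proofs

Write $p_i=p(x_i)$, $X=(x_1,\dots,x_n)$, $\hat Q=P'P/n$, and
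$$\rho=\zeta_0n^{-1/2},\qquad\sigma_n=\zeta_dn^{-1/2},\qquad R_n=|\hat g-g_0|_d,\qquad T_n=|\hat g-\bar g|_d=\Big|\sum_i\varepsilon_ih_i\Big|_d .$$
Let $\Omega_n$ be the event that all eigenvalues of $\hat Q$ lie in $[1/2,3/2]$. Given $X$, the errors are independent with mean zero.

After rescaling $y$ and lowering $m$, we may assume that $\mathrm{Var}(y|x)\le1$ and that Assumption 1, where used, holds with $C=1$ and $m\le3$. Throughout, $\gamma_1,\gamma_2,\dots$ are independent standard normal variables, independent of everything else. The theorems will follow from five lemmas.

**Lemma 1** *If $\rho^2\log(2K)\to0$, then $\|\hat Q-I\|_{\rm op}=o_P(1)$, so that $P(\Omega_n)\to1$. On $\Omega_n$, for all $a\in\mathcal A$, $i\le n$ and $\beta\in\mathbb R^K$,*
$$\sum_l\big(a'(P'P)^{-1}p_l\big)^2\le2\sigma_n^2, \tag{10}$$
$$\frac{2\|p_i\|^2}{3n}\le h_i(x_i)\le|h_i|_d\le\frac{2\zeta_d\|p_i\|}{n}\le2\rho\sigma_n, \tag{11}$$
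$$B_n\le(1+\sqrt2\,\zeta_d)\,|g_0-p'\beta|_d . \tag{12}$$

**Proof of Lemma 1:**

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$P(\|\hat Q-I\|_{\rm op}>t)\le2K\exp\big(-t^2/(3\rho^2)\big),\qquad 0<t<1.$$
The sum in (10) equals $a'\hat Q^{-1}a/n$, and (11) follows from $h_i=p'\hat Q^{-1}p_i/n$.

For (12), put $e=g_0-p'\beta$ and $\theta=(P'P)^{-1}\sum_ip_ie(x_i)$. Then $\bar g-g_0=p'\theta-e$. A projection does not increase the sample sum of squares, so $\|\theta\|^2/2\le\theta'\hat Q\theta\le|e|_0^2$. ∎

Assumption 2 implies the hypothesis of Lemma 1, because it gives $K\le\rho^{-2A}$.

Lemmas 2 and 3 concern the following setting. The variables $e_1,\dots,e_n$ are independent with mean zero, variances $s_i^2$, and $E|e_i|^m\le1$, where $2<m\le3$. The vectors $v_i=(v_{i1},\dots,v_{iN})$ are nonrandom and satisfy
$$\max_j\sum_iv_{ij}^2\le1,\qquad\max_{i,j}|v_{ij}|\le\rho\le1,\qquad N\le\rho^{-2A}. \tag{13}$$
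In these two lemmas the constants depend only on $m$ and $A$. Put $b=(m-2)/4$ and
$$u_i=e_i1\{|e_i|\le\rho^{-1/2}\}-E\,e_i1\{|e_i|\le\rho^{-1/2}\},\qquad w_i=e_i-u_i .$$
Then
$$|u_i|\le2\rho^{-1/2},\qquad Eu_i^2\le1,\qquad Ew_i^2\le E\,e_i^21\{|e_i|>\rho^{-1/2}\}\le\rho^{2b}. \tag{14}$$

**Lemma 2** *With $k=\lceil(2A+1)/b\rceil$ and $M=\max_i|e_i|\,\|v_i\|_\infty$,*
$$P\Big(\Big\|\sum_iw_iv_i\Big\|_\infty>kM+2\Big)\le C\rho .$$

**Proof of Lemma 2:**

Put $Y_{ij}=v_{ij}e_i1\{|e_i|>\rho^{-1/2}\}$ and $\delta=\rho^{b/2}$. The $j$th coordinate of the sum is $\sum_i(Y_{ij}-EY_{ij})$. By (13) and (14), $\sum_iEY_{ij}^2\le\delta^4$. Split each $Y_{ij}$ according to whether $|Y_{ij}|\le\delta$.

The centered small parts are bounded by $2\delta$, and their variances add up to at most $\delta^4$. By Bernstein's inequality, their sum exceeds one in absolute value with probability at most $2e^{-1/(4\delta)}$. The probability that this happens for some $j$ is at most $2\rho^{-2A}e^{-1/(4\delta)}\le C\rho$.

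For the large parts,
$$\sum_iE|Y_{ij}|1\{|Y_{ij}|>\delta\}\le\delta^3\le1,\qquad\sum_iP(|Y_{ij}|>\delta)\le\delta^2=\rho^b .$$
By independence, the probability that $k$ or more of the events $\{|Y_{ij}|>\delta\}$ occur for a given $j$ is at most $\rho^{bk}$. The probability that this happens for some $j$ is at most $\rho^{bk-2A}\le\rho$. Outside that event, each coordinate contains fewer than $k$ large terms, and each of them is at most $M$ in absolute value. ∎

**Lemma 3** *With $\Gamma=E\|\sum_is_i\gamma_iv_i\|_\infty$,*
$$E\Big(\Big\|\sum_iu_iv_i\Big\|_\infty-\Gamma\Big)^2\le C .$$

**Proof of Lemma 3:**

Let $U=\|\sum_iu_iv_i\|_\infty$. We first compare $EU$ with $\Gamma$. Let $\bar s_i$ be the standard deviation of $u_i$, and define $\bar\Gamma$ as $\Gamma$ with $\bar s_i$ in place of $s_i$. By (14), $|s_i-\bar s_i|\le\rho^b$. Therefore
$$|\Gamma-\bar\Gamma|\le\rho^b(2\log2N)^{1/2}\le C.$$

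Replace $v_i$ by $(v_i,-v_i)\in\mathbb R^{2N}$, so that the norms become maxima. With $L=\rho^{-1/6}$, define
$$\Phi(z)=L^{-1}\log\sum_je^{Lz_j},\qquad\pi_j(z)=e^{Lz_j}\Big/\sum_le^{Lz_l}.$$
Then $0\le\Phi(z)-\max_jz_j\le L^{-1}\log2N$. Also, for real $t$,
$$e^{-2L\rho|t|}\pi_j(z)\le\pi_j(z+tv_i)\le e^{2L\rho|t|}\pi_j(z). \tag{15}$$

The third derivative of $t\mapsto\Phi(z+tv_i)$ is $L^2$ times the third central moment of the numbers $v_{ij}$ under the weights $\pi_j(z+tv_i)$. Its absolute value is thus at most $8L^2\rho\sum_j\pi_j(z+tv_i)v_{ij}^2$. By (15), $\Phi(z+tv_i)$ differs from its second-order Taylor polynomial at $t=0$ by at most
$$2L^2\rho\,|t|^3e^{2L\rho|t|}\sum_j\pi_j(z)v_{ij}^2 . \tag{16}$$

For $\tau\in[0,1]$, let $\eta_i$ equal $u_i$ with probability $\tau$ and $\bar s_i\gamma_i$ otherwise, the choices being independent of each other and of all other variables. Put $W=\sum_i\eta_iv_i$ and $W_i=W-\eta_iv_i$. The function $\phi(\tau)=E\Phi(W)$ is a polynomial, and
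$$\phi'(\tau)=\sum_iE\big[\Phi(W_i+u_iv_i)-\Phi(W_i+\bar s_i\gamma_iv_i)\big].$$

The variables $u_i$ and $\bar s_i\gamma_i$ are independent of $W_i$ and have the same first two moments, so the Taylor polynomials cancel in expectation. With either variable in the role of $t$, (14) gives $E|t|^3e^{2L\rho|t|}\le C\rho^{-1/2}$. Furthermore $L\rho\le1$ and $E|\eta_i|\le1$, so (15), independence and Jensen's inequality give $E\pi_j(W)\ge e^{-2}E\pi_j(W_i)$. Hence, by (16),
$$|\phi'(\tau)|\le CL^2\rho^{1/2}\sum_jE\pi_j(W)\sum_iv_{ij}^2\le C\rho^{1/6}.$$
It follows that $|EU-\bar\Gamma|\le C\rho^{1/6}(1+\log2N)\le C$.

It remains to bound the variance of $U$. Consider a maximum $U$ of sums of independent centered variables, where the variables are bounded by $D$ and each sum has variance at most one. Then $\mathrm{Var}\,U\le2+8D\,EU$ (Boucheron et al., 2013, Theorem 11.8). Here $D=2\rho^{1/2}$ and $EU\le(2\log2N)^{1/2}+C$, so $\mathrm{Var}\,U\le C$. ∎

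The next lemma shows that the other observations cannot cancel the most influential one. It needs only two moments.

**Lemma 4** *If $\mathrm{Var}(y|x)\le1$, then on $\Omega_n$, for $t\ge1$,*
$$P(T_n<M_n-t\sigma_n\,|\,X)\le e^{-t}+4/t .$$

**Proof of Lemma 4:**

All probabilities are conditional on $X$. Put $Y_i=|\varepsilon_i||h_i|_d$ and
$$z_0=\inf\Big\{z\ge0:\sum_iP(Y_i>z)\le t\Big\}.$$
By right continuity, $\sum_iP(Y_i>z_0)\le t$.

If $z_0=0$, let $D_i=\{Y_i>0\}$. If $z_0>0$, then $\sum_iP(Y_i\ge z_0)\ge t$. In that case, by changing one index at a time, we can choose each $D_i$ to be either $\{Y_i>z_0\}$ or $\{Y_i\ge z_0\}$ so that $t\le\sum_iP(D_i)\le t+1$. The $D_i$ are independent, so the probability that none occurs is then at most $e^{-t}$.

In both cases, outside an event of probability at most $e^{-t}$, either $M_n=0$ or $M_n=Y_i$ for some $i$ such that $D_i$ occurs.

Choose $a_i\in\mathcal A$ with $|a_i'(P'P)^{-1}p_i|=|h_i|_d$. Then
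$$T_n\ge Y_i-|V_i|,\qquad V_i=\sum_{l\ne i}\varepsilon_l\,a_i'(P'P)^{-1}p_l .$$
The variable $V_i$ is independent of $D_i$, and by (10) its variance is at most $2\sigma_n^2$. Therefore
$$\sum_iP(D_i,\ |V_i|>t\sigma_n)\le2(t+1)/t^2\le4/t .\qquad∎$$

**Lemma 5** *Let $\rho^2\log(2K)\to0$. Under Assumption 4(i), $M_n=O_P(H_n)$. Under Assumption 4(ii), $H_n=O_P(M_n+\sigma_n)$.*

**Proof of Lemma 5:**

Under Assumption 4(i), the union bound gives $P(M_n>tH_n|X)\le Ct^{-\nu}$.

For the second claim, fix $0<t<1$ and take $n$ so large that $2\rho\le t$. It suffices to consider designs in $\Omega_n$ with $H_n>\sigma_n$. For these, (11) gives $tH_n\ge|h_i|_d$ for all $i$. Assumption 4(ii) then yields
$$P(M_n\le tH_n|X)\le\exp\Big(-c\sum_i|h_i|_d^\nu\,(tH_n)^{-\nu}\Big)=\exp(-ct^{-\nu}),$$
which tends to zero with $t$. ∎

**Proof of Theorem 1:**

Condition on a design in $\Omega_n$. Let $a_1,\dots,a_N$ be the centers in the definition of $N$, and put
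$$e_i=\varepsilon_i,\qquad v_{ij}=a_j'(P'P)^{-1}p_i/(2\sigma_n).$$
By (10), (11) and Assumption 2, condition (13) holds for large $n$, and $2\sigma_nM\le M_n$. Let $s_i^2=\mathrm{Var}(y_i|x_i)$ and $\Gamma_n=E(|\sum_is_i\gamma_ih_i|_d\,|X)$.

For every $\theta\in\mathbb R^K$,
$$0\le|p'\theta|_d-\max_j|a_j'\theta|\le\zeta_dK^{-1/2}\|\theta\|.$$
Both $\theta=(P'P)^{-1}\sum_ip_i\varepsilon_i$ and $\theta=(P'P)^{-1}\sum_ip_is_i\gamma_i$ satisfy $E(\|\theta\|^2|X)\le2K/n$. So passing to the centers changes $T_n$ by $O_P(\sigma_n)$ and $\Gamma_n$ by $O(\sigma_n)$. Lemmas 2, 3 and 4 hold uniformly over designs in $\Omega_n$, and they give
$$|T_n-\Gamma_n|\le kM_n+O_P(\sigma_n),\qquad M_n\le T_n+O_P(\sigma_n). \tag{17}$$

The Gaussian vector $(P'P)^{-1}\sum_ip_is_i\gamma_i$ has covariance at most $2I/n$. If all $s_i^2\ge c$, its covariance is at least $2cI/(3n)$. By Jensen's inequality, the expected norm of a centered Gaussian vector is monotone in its covariance matrix. Hence $\Gamma_n\le C\omega_dn^{-1/2}$, and $\Gamma_n\ge c\,\omega_dn^{-1/2}$ if the conditional variance is bounded away from zero. Since $R_n\le B_n+T_n$, and $\sigma_n\le C\omega_dn^{-1/2}$ by (2), the upper bound (3) follows.

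For the lower bound, given $X$, choose $(\lambda,x)$ with $|\partial^\lambda(\bar g-g_0)(x)|\ge B_n-\sigma_n$. By (10), $\partial^\lambda(\hat g-\bar g)(x)$ has conditional variance at most $2\sigma_n^2$. Thus
$$B_n\le R_n+O_P(\sigma_n). \tag{18}$$

Next choose $(\lambda,x)$ with $\|\partial^\lambda p(x)\|\ge\zeta_d/2$. The sum $\sum_i\varepsilon_i\partial^\lambda h_i(x)$ has conditional variance at least $c\sigma_n^2$. By (10) and (11), its Lyapunov ratio of order $m$ is at most $C\rho^{m-2}$. The Berry–Esseen inequality (Petrov, 1995, Chapter 5) bounds the Kolmogorov distance of the standardized sum from the normal law by a constant times this ratio. Consequently $P(R_n\le t\sigma_n|X)\le Ct+C\rho^{m-2}$ for all $t>0$, and so
$$\sigma_n=O_P(R_n). \tag{19}$$

By (18) and (19), $B_n=O_P(R_n)$. Then $T_n\le R_n+B_n=O_P(R_n)$. The second part of (17) gives $M_n=O_P(R_n)$, and the first part gives $\Gamma_n=O_P(R_n)$. This proves (a).

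Part (b) follows from (a) and Lemma 5, because Assumption 4(ii) bounds the conditional variance away from zero.

For (c), bound $B_n$ by (12). By (11), $H_n\le2\zeta_dn^{-1}(\sum_i\|p_i\|^\nu)^{1/\nu}$ on $\Omega_n$. Since $E\|p_i\|^\nu\le K\zeta_0^{\nu-2}$, Markov's inequality completes the proof. ∎

**Proof of Theorem 2:**

Put $t_n=\kappa_{d,\nu}n^{1/\nu-1}$ and $\eta=g_0-\tilde g$. By Theorem 1(b) and (2), it suffices to show that
$$H_n+\sigma_n\asymp_Pt_n+\sigma_n\qquad\text{and}\qquad B_n\asymp_P|\eta|_d.$$

Let $k_i=|p(\cdot)'p_i|_d/n$ and $\tilde H_n=(\sum_ik_i^\nu)^{1/\nu}$. The $\ell_\nu$ norm is at most the $\ell_2$ norm, so on $\Omega_n$
$$|H_n-\tilde H_n|^2\le\zeta_d^2n^{-2}\sum_i\|(\hat Q^{-1}-I)p_i\|^2\le2\sigma_n^2\,\mathrm{tr}\big[(\hat Q-I)^2\big].$$
The trace has expectation at most $E\|p_i\|^4/n\le K\zeta_0^2/n=O(1)$. Hence $|H_n-\tilde H_n|=O_P(\sigma_n)$.

The $k_i$ are i.i.d. and bounded by $\rho\sigma_n$. So $\tilde H_n^\nu$ has mean $t_n^\nu$ and variance at most $\rho^\nu\sigma_n^\nu t_n^\nu$. Therefore $(\tilde H_n^\nu+\sigma_n^\nu)/(t_n^\nu+\sigma_n^\nu)\to1$ in probability, which proves the first claim.

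For the second claim, write $\bar g-\tilde g=p'\hat Q^{-1}V$ with $V=n^{-1}\sum_ip_i\eta(x_i)$. The vector $V$ has mean zero and covariance at most $|\eta|_0^2I/n$. Thus $\zeta_d\|V\|=O_P(|\eta|_0)$, and $B_n=O_P(|\eta|_d)$.

Conversely, take a nonrandom $(\lambda,x)$ with $|\partial^\lambda\eta(x)|\ge|\eta|_d/2$, and let $a=\partial^\lambda p(x)$. Since $\sigma_n=O(K^{-1/2})\to0$, Lemma 1 gives
$$|a'\hat Q^{-1}V|\le|a'V|+\|\hat Q^{-1}-I\|_{\rm op}\,\zeta_d\|V\|=o_P(1)\,|\eta|_0 .$$
So $B_n\ge|\eta|_d/4$ with probability tending to one. ∎

**Proof of Theorem 3:**

Let $L_l$ be the orthonormal Legendre polynomials, and put $\ell_i(t)=\sum_{l<J}L_l^{(i)}(t)^2$. I use three classical estimates, for fixed $i$ and large $J$:
$$\ell_i(\cos\theta)\le C\Big(\frac{J}{\sin\theta+1/J}\Big)^{1+2i},\qquad \ell_i(1)\ge cJ^{2+4i},\qquad \ell_0(\cos\theta)\ge\frac{cJ}{\sin\theta+1/J}. \tag{20}$$
The first two follow by summation from Szegő (1975, equations (4.1.1) and (4.21.7), and Theorem 7.32.2). The third is the standard bound for the Christoffel function (Nevai, 1979).

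The number $\|\partial^\lambda p(x)\|^2$ is the maximum of $(\partial^\lambda u(x))^2$ over all $u$ in the span of $p$ with $Eu(x_i)^2\le1$. Assumption 5 therefore gives
$$\|\partial^\lambda p(x)\|^2\le C\prod_{j=1}^r\ell_{\lambda_j}(x_{(j)}), \tag{21}$$
where $x_{(j)}$ is the $j$th coordinate of $x$. Under the conditions of (c), the reverse inequality holds with another constant. In particular $\zeta_0\le CJ^r$ and $\zeta_d\le CJ^{r+2d}$. So Lemma 1 applies, and (12) gives the bound for $B_n$.

For $u\in\mathcal P_J$, write $u(\cos\theta)=u(\cos\theta_1,\dots,\cos\theta_r)$. By Bernstein's inequality for trigonometric polynomials, $|u(\cos\theta)|\ge|u|_0/2$ on some cube of side $1/(2rJ)$ in $[0,\pi]^r$. This gives Nikolskii's inequality
$$|u|_0^m\le CJ^r\int_{[0,\pi]^r}|u(\cos\theta)|^m\,d\theta. \tag{22}$$

Take $m>2$ in (a) and $m=2$ in (b). On $\Omega_n$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
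$$E\big(|\partial^\lambda(\hat g-\bar g)(x)|^m\,\big|X\big)\le C\Big(\sum_i(\partial^\lambda h_i(x))^2\Big)^{m/2}\le Cn^{-m/2}\|\partial^\lambda p(x)\|^m .$$
Put $b_j=(1+2\lambda_j)m/2$. Combining the last display with (20), (21) and (22),
$$E\big(|\partial^\lambda(\hat g-\bar g)|_0^m\,\big|X\big)\le Cn^{-m/2}\prod_{j=1}^rJ^{1+b_j}\int_0^\pi(\sin\theta+1/J)^{-b_j}d\theta .$$
The $j$th factor is $O(J^{2b_j})$ if $b_j>1$, and $O(J^{2b_j}\log J)$ if $b_j=1$. The latter case occurs only when $m=2$. Since $\sum_j2b_j\le m(r+2d)$, parts (a) and (b) follow.

For (c), evaluate the reverse of (21) at the vertex $(1,\dots,1)$. This gives $\zeta_d\ge cJ^{r+2d}$. The proofs of (18) and (19) did not use the bound on $N$, so (6) is exact.

For the last claim, the reverse of (21) and the third estimate in (20) give
$$\mu_4:=E\|p_i\|^4\ge c\Big(J^2\int_0^\pi\frac{\sin\theta\,d\theta}{(\sin\theta+1/J)^2}\Big)^r\ge cJ^{2r}(\log J)^r .$$
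Put $\psi(x)=\|p(x)\|^4/(n\mu_4)$. Then $0<\psi\le CJ^{2r}/n\le1$ for large $n$. Given $x_i$, let $\varepsilon_i$ take each of the values $\pm\psi(x_i)^{-1/2}$ with probability $\psi(x_i)/2$, and let it be zero otherwise. Its conditional variance is one, and $P(\varepsilon_i\ne0)=1/n$.

With probability at least $1-e^{-1}-o(1)$, the event $\Omega_n$ occurs and some $\varepsilon_i$ is nonzero. In that case (11) gives $M_n\ge\frac23(\mu_4/n)^{1/2}$. For $d=0$ we have $\sigma_n=o((\mu_4/n)^{1/2})$, so Lemma 4 proves the claim. ∎

**Proof of Theorem 4:**

On each cell, a spline is a polynomial of fixed degree. Equivalence of norms on such polynomials, scaling and Assumption 5 give $\|\partial^\lambda p(x)\|\le CJ^{|\lambda|}K^{1/2}$ inside every cell, for $|\lambda|\le d+1$. The derivatives of order at most $d$ are continuous across cells. Hence
$$\zeta_0^2\le CK,\qquad\zeta_d\le CJ^dK^{1/2},\qquad N\le K^C,$$
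and Assumption 2 holds. By (2) and (11), $\omega_d\le CJ^d(K\log K)^{1/2}$, and $H_n\le CJ^dKn^{1/\nu-1}$ on $\Omega_n$. Theorem 1(b) now gives (8). For exactness, we reverse these two inequalities.

There are at least $cK$ interior tensor-product B-splines with disjoint supports. At least half of these supports have probability at most $C/K$. Normalize the corresponding B-splines to have second moment one, and call them $f_l$. They are orthonormal, and $|f_l|_d\ge cJ^dK^{1/2}$ by scaling. Complete them to an orthonormal basis, which does not change $\omega_d$. Jensen's inequality and the disjointness of the supports give
$$\omega_d\ge E\Big|\sum_l\gamma_lf_l\Big|_d\ge cJ^dK^{1/2}E\max_l|\gamma_l|\ge cJ^d(K\log K)^{1/2}.$$

Next, $E\|p_i\|^2=K$ and $\|p_i\|^2\le CK$, so $P(\|p_i\|^2\ge K/2)\ge c$. With probability tending to one, a fixed positive fraction of the observations therefore satisfy $\|p_i\|^2\ge K/2$. For these observations, on $\Omega_n$,
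$$h_i(x_i)\ge\frac K{3n},\qquad\int_{\mathcal X}h_i^2\,dx\le\frac{C\|\hat Q^{-1}p_i\|^2}{n^2}\le\frac{CK}{n^2}.$$
If $d=0$, this already gives $|h_i|_d\ge cJ^dK/n$.

If $d\ge1$, consider a cube of side $\delta$ that lies in $\mathcal X$ and contains $x_i$. On this cube, $h_i$ is within $C\delta^d|h_i|_d$ of its Taylor polynomial of degree $d-1$ at $x_i$. Equivalence of norms for that polynomial gives
$$h_i(x_i)\le C\delta^d|h_i|_d+C\delta^{-r/2}\Big(\int_{\mathcal X} h_i^2\,dx\Big)^{1/2}.$$
Take $\delta=D/J$, with the constant $D$ so large that the last term is at most $K/(6n)$. Again $|h_i|_d\ge cJ^dK/n$.

Summing over these observations gives $H_n\ge cJ^dKn^{1/\nu-1}$ with probability tending to one. Theorem 1(b) completes the proof. ∎
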